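# The Stochastic Multi-stage Fixed Charge Transportation Problem with I.I.D. Offers: How Far the Rolling Horizon Approach Can Be Improved

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stochastic multi-stage fixed charge transportation problem when the offers of the $H$ periods are independent and identically distributed, with prices in $[m,M]$. A policy sees the offers of $W$ periods at a time, and its average cost is divided by the average optimal cost. For any fixed deadline, capacities and demand distribution, we compute the exponent $\gamma$ of $\varphi=M/m$ in the best worst-case ratio available to such policies when the law of the offers is known. The ratio is $\Theta(\varphi^\gamma)$ if $\gamma>0$ and at most logarithmic if $\gamma=0$, and $\gamma<1/e$ always holds. For deterministic demand and no capacity limits, our bounds are uniform in $H$ up to logarithmic factors. In that case, when $H\to\infty$ and $W/H\to\alpha\ge 1/2$, the classical rolling horizon approach has exponent $1-\alpha$, while the best possible exponent is $(1-\alpha)^2/2$. Finally, we show that the barrier $1/e$ fails for fixed $W$ when the capacitated problem may grow with $\varphi$: the exponent exceeds $3/8$ with identical trucks and reaches $1/2$ with two truck sizes.

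**Keywords:** Logistics, Fixed charge transportation, Rolling horizon, Lower bounds, Prophet inequalities.

## 1. Introduction

The *stochastic multi-stage fixed charge transportation problem* of Bertazzi and Maggioni [1] asks when to buy transportation capacity, and how much to load, so that an uncertain demand is delivered within $H$ periods (see [3] for a variant with transshipment). Its usual heuristic is the *rolling horizon approach*, which repeatedly solves a model containing only $W$ shipping periods.

It is proved in [1] that, for $W=2$, this approach has no finite worst-case bound in general. Without capacities and fixed charges, and with unit costs within a factor $\varphi$ of each other, the tight bounds are $\varphi$ for deterministic demand and $\max\{\varphi,H-1\}$ for random demand. The authors therefore advise companies to assess the approach by its average performance on their typical instances.

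We ask what can be guaranteed about this average when the offers of different periods are drawn independently from one law. We also ask how much can be gained by any redesign of the approach that keeps the window $W$.

The closest earlier work concerns buying a single item. For arbitrary price sequences the best ratio is of order $\sqrt\varphi$ (see [4], [11]). For i.i.d. prices no constant ratio exists [5], although constants are available for several classes of distributions, including some multi-unit cases [9], [10]. Li and Wu [8] recently studied $H$ i.i.d. bounded prices without lookahead. They proved the bound $\varphi^{(1-1/H)^H}$, attained it without knowledge of the law, and showed with a truncated power law that it is nearly tight. The ratio was then determined up to universal constants in [6]. These results cover our uncapacitated case with $W=1$, deterministic demand and no inventory cost, where their lower-order factors are sharper than ours. Sliding windows have been studied for reward maximization in [2] and [12]. For a window that is a fixed fraction of the horizon, the bounds in [12] do not coincide.

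To our knowledge, the exponent was not known for $1<W<H$ or under capacity constraints. We obtain:

- the best possible exponent for every window and every fixed choice of capacities and demand distribution, with fixed charges and inventory costs allowed (Theorem 1);
- a closed formula in the uncapacitated cases, with bounds uniform in $H$ and a policy that does not need the law of the offers (Theorem 2 and Corollary 2);
- the ratio of the classical approach within a factor 2, for deterministic demand without capacities (Theorem 3);
- two families of capacitated problems, with polylogarithmically many periods, whose exponents exceed the single-item limit $1/e$ (Theorems 4 and 5).

Section 2 defines the model. Section 3 introduces the recursion behind the exponent. Section 4 applies it to the three cases of [1], and Section 5 treats problems that grow with $\varphi$. Section 6 tabulates some exponents and Section 7 concludes.

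## 2. Problem Description

Let $T=\{0,\dots,H-1\}$. The demand $L$ has finite support, with extreme values $0<L_{\min}\le L_{\max}$, and becomes known after period 0. Period $t$ has a capacity $K_t$ and an *offer*, which consists of a fixed charge $Q_t\ge0$ and the distribution of a nonnegative unit cost $P_t$.

As in [1, Section 2], the unit costs are independent and $P_t$ is observed at the end of period $t$. Hence only its mean $p_t$ matters. The shipments satisfy $0\le y_t\le K_t$ and $\sum_t y_t=L$. With unit inventory cost $h\ge0$, their cost is

$$\sum_{t\in T}\big(Q_t\mathbf 1\{y_t>0\}+(p_t+ht)y_t\big).$$

The optimal expected cost of an instance, with all offers known in advance, is $z^*$.

The *price* of period $t$ is $X_t=Q_t/L_{\max}+p_t$. For $0<y\le L_{\max}$,

$$X_t\,y\le Q_t+p_ty\le X_tL_{\max}.\tag{1}$$

A *profile* consists of $H$, the capacities and the distribution of $L$. A *market* is a probability law on offers under which prices lie in $[m,M]$, where $0<m\le M$. We write $\varphi=M/m$. An instance is obtained by drawing $H$ offers from the market, independently of each other and of $L$.

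For $1\le W\le H$, a *$W$-policy* is a rule that always produces feasible shipments and chooses $y_t$ without using the offers of periods $t+W$ and later. It may use the profile, the market, $h$, private randomization and, for $t\ge1$, the value of $L$. The rolling horizon approach with $(W+1)$-stage models is a $W$-policy whenever it is feasible. So is any feasible variant with terminal costs, memory or forecasts based on the market law.

Writing $z$ for the cost of a policy, we define, for a given profile,

$$\rho_W(\varphi)=\sup_{\text{market},\,h}\ \ \inf_{W\text{-policy}}\ \frac{\mathbb E(z)}{\mathbb E(z^*)}.$$

The usable capacities are $\hat K_0=\min\{K_0,L_{\min}\}$ and $\hat K_t=\min\{K_t,L_{\max}\}$ for $t\ge1$. We assume that the profile is feasible, that is, $\sum_t\hat K_t\ge L_{\max}$. A set $R\subseteq T$ is *blocking* if

$$\delta(R)=L_{\max}-\sum_{t\notin R}\hat K_t>0.$$

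When $L=L_{\max}$, at least $\delta(R)$ units must be sent in the periods of a blocking set $R$. If $R$ is not blocking, every demand can be served outside $R$, by sending in each such period the smaller of $\hat K_t$ and the residual demand.

## 3. A Recursion for the Exponent

In this section we fix an integer $d\ge1$ and a set $R\subseteq T$ with $|R|\ge d$. We denote by $\mu$ the expected minimum of $d$ independent prices.

Set $g_t=1$ for $t\ge H$ and, going backwards,

$$g_t=\begin{cases}\max\{0,\ g_{t+1}-g_{t+W}/d\} & t\in R,\\ g_{t+1} & t\notin R.\end{cases}\tag{2}$$

Define

$$\gamma(R)=g_0,\qquad a_t=g_{t+W},\qquad R_t=\{s\in R: s<t+W\}.$$

The sequence $g_t$ is nondecreasing and lies in $[0,1]$. We call a set *separated* if any two of its elements differ by at least $W$.

**Lemma 1.** *Let $n=\lceil H/W\rceil$. Then $\gamma(R)\le(1-1/n)^n$ and, for all $t\in R$,*

$$\frac1d\sum_{s\in R_t}a_s\ \ge\ a_t-\gamma(R).\tag{3}$$

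*If no difference in (2) is negative, in particular if $\gamma(R)>0$, then (3) is an equality and*

$$\gamma(R)=\sum_{I\subseteq R,\ I\text{ separated}}(-1/d)^{|I|}.\tag{4}$$

**Proof** We have $a_t-g_0=\sum_{s<t+W}(g_{s+1}-g_s)$. The increment is zero for $s\notin R$. For $s\in R$ it is at most $a_s/d$, with equality when the difference in (2) is nonnegative. This proves the claims about (3).

Restrict the sum in (4) to subsets of $R\cap[t,\infty)$, and split it according to whether $t\in I$. The restricted sums satisfy (2) without the maximum, which proves (4).

For the first claim we may assume $\gamma(R)>0$. If $B=\{b,\dots,b+W-1\}$, monotonicity gives

$$g_b=g_{b+W}-\frac1d\sum_{s\in R\cap B}g_{s+W}\le\Big(1-\frac{|R\cap B|}{d}\Big)g_{b+W}.$$

The factor in parentheses is positive because $g_b>0$. Multiplying over $b=0,W,\dots,(n-1)W$ and using the inequality of arithmetic and geometric means, we get $g_0\le(1-|R|/(dn))^n\le(1-1/n)^n$. □

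The sum (4) is an independence polynomial at a negative argument, an object familiar from Shearer's work on the local lemma [13]. The next two lemmas show that it measures the cost of having to use a period of $R$.

### 3.1. A selection rule

Choose a reference price $\nu\in[m,\mu]$ and let $\ell=\ln(M/\nu)$. To each period in $R^+=\{t\in R:a_t>0\}$ assign the index

$$\lambda_t=\frac{\max\{0,\ln(X_t/\nu)\}}{a_t}.$$

Let $\tau(R)$ be the first $t\in R^+$ such that $\lambda_t\le\ell$ and $\lambda_t\le\lambda_s$ for all $s\in R^+$ with $t<s<t+W$. This is the rolling horizon comparison, applied to indices instead of prices and combined with a reservation level.

The last period of $R$ has $a_t=1$, and hence index at most $\ell$. Therefore a period of minimum index qualifies, and $\tau(R)$ exists. The event $\{\tau(R)=t\}$ depends only on the prices before period $t+W$.

**Lemma 2.** *Let $\kappa=(\mu/\nu)^{|R|/d}$. In every market,*

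$$\mathbb E(X_{\tau(R)})\le\min\{|R|,\ e(1+\ell)\}\ \nu\kappa\Big(1+\int_0^\ell e^{\gamma(R)\lambda}\,d\lambda\Big).$$

**Proof** Write $\tau=\tau(R)$. We claim that

$$\lambda_s\ge\lambda_\tau\quad\text{for all }s\in R^+\text{ with }s<\tau+W.\tag{5}$$

For $s\ge\tau$ this follows from the definition. If (5) fails, let $s<\tau$ be the last period violating it. Then $\lambda_s<\lambda_\tau\le\ell$, and all later indices in the window of $s$ are at least $\lambda_\tau$. So $s$ qualifies before $\tau$, a contradiction.

Markov's inequality for the minimum of $d$ prices gives $\Pr(X_s>x)\le(\mu/x)^{1/d}$. Fix $t\in R^+$ and $\lambda\ge0$. If $\tau\ge t$ and $\lambda_\tau>\lambda$, then (5) gives $X_s>\nu e^{a_s\lambda}$ for all $s\in R_t\cap R^+$. By independence and (3),

$$\Pr(\tau\ge t,\ \lambda_\tau>\lambda)\le\kappa\exp\Big(-\frac\lambda d\sum_{s\in R_t}a_s\Big)\le\kappa\, e^{-(a_t-\gamma(R))\lambda}.$$

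Since $0\le\lambda_\tau\le\ell$, $a_t\le1$ and $\kappa\ge1$, it follows that

$$\begin{aligned}\mathbb E\big(e^{a_t\lambda_\tau}\mathbf 1\{\tau\ge t\}\big)&\le1+\int_0^\ell a_te^{a_t\lambda}\Pr(\tau\ge t,\lambda_\tau>\lambda)\,d\lambda\\ &\le\kappa\Big(1+\int_0^\ell e^{\gamma(R)\lambda}d\lambda\Big).\end{aligned}\tag{6}$$

Now $X_\tau\le\nu e^{a_\tau\lambda_\tau}$. Summing (6) over $t\in R^+$ gives the bound with the factor $|R|$.

For the other factor, group the periods of $R^+$ by the value of $\lfloor\ell a_t\rfloor$. There are at most $1+\ell$ groups. If $t$ is the first period in the group of $\tau$, then $\tau\ge t$ and $(a_\tau-a_t)\lambda_\tau\le1$, so $X_\tau\le e\,\nu e^{a_t\lambda_\tau}$. It remains to sum (6) over the first periods of the groups. □

### 3.2. A hard market

The price law used below is a rounded version of the power law of [8].

**Lemma 3.** *Let $\gamma(R)>0$. There is a finitely supported price law on $[m,M]$, with*

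$$\mu\le m\,(1+\min\{|R|,\ln\varphi\}),$$

*that has the following property. Suppose that each $y_t\ge0$ is a function of the prices before period $t+W$ and of randomness independent of all prices. If $\sum_{t\in R}y_t\ge\delta$ almost surely, then*

$$\mathbb E\Big(\sum_{t\in R}X_ty_t\Big)\ge\delta\, m\,\varphi^{\gamma(R)}.$$

**Proof** Scale so that $m=1$. Let $\theta_t=\varphi^{a_t}$ and $S=\{1\}\cup\{\theta_t:t\in R\}$. Draw $Y$ with $\Pr(Y\ge x)=x^{-1/d}$ for $x\ge1$, and let the price be the largest element of $S$ not exceeding $Y$.

The minimum of $d$ prices is at least $x$ with probability at most $1/x$. Thus each point of $S$ contributes at most 1 to $\mu$, and $\mu\le1+|R|$. The same tail bound gives $\mu\le1+\int_1^\varphi dx/x=1+\ln\varphi$.

Let $A_t$ be the event that $X_s\ge\theta_s$ for all $s\in R_t$, and let $A$ be the event that this holds for all $s\in R$. By equality in (3),

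$$\Pr(A_t)=\prod_{s\in R_t}\varphi^{-a_s/d}=\frac{\varphi^{\gamma(R)}}{\theta_t}.$$

The prices in $R\setminus R_t$ are independent of the pair $(y_t,\mathbf 1_{A_t})$, so $\mathbb E(y_t\mid A_t)=\mathbb E(y_t\mid A)$. Since $t\in R_t$,

$$\mathbb E(X_ty_t)\ge\theta_t\Pr(A_t)\,\mathbb E(y_t\mid A_t)=\varphi^{\gamma(R)}\,\mathbb E(y_t\mid A).$$

Summing over $t\in R$ completes the proof. □

## 4. Worst-Case Analysis of Policies with a Reduced Time Horizon

### 4.1. Case 1) Arbitrary capacities and stochastic demand

Let $d$ be the smallest size of a blocking set. Using this $d$ in (2), define

$$\gamma=\max\{\gamma(R):R\text{ blocking}\}.$$

**Theorem 1.** *There are constants $c,C>0$, depending only on the profile and on $W$, such that for all $\varphi\ge1$*

$$c\,\varphi^\gamma\le\rho_W(\varphi)\le C\,\varphi^\gamma\quad\text{if }\gamma>0,\qquad\qquad \rho_W(\varphi)\le C(1+\ln\varphi)\quad\text{if }\gamma=0.$$

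*The lower bound holds already with zero fixed charges and $h=0$.*

**Proof** Let $q=\Pr(L=L_{\max})$, and let $R^*$ be a blocking set of size $d$. By (1), $z^*\ge q\,\delta(R^*)\min_{t\in R^*}X_t$. Hence

$$\mathbb E(z^*)\ge q\,\delta(R^*)\,\mu.\tag{7}$$

We begin with the upper bound. Run the selection rule with $\nu=\mu$ on every blocking set, and call a period *open* if at least one run selects it. The periods that are not open cannot form a blocking set, because the run on that set would have opened one of them. Sending the smaller of $\hat K_t$ and the residual demand in each open period is therefore a $W$-policy.

By (1) and Lemma 2, its expected transportation cost is at most

$$L_{\max}\sum_{R\text{ blocking}}\mathbb E(X_{\tau(R)})\le L_{\max}\,2^HH\mu\Big(1+\int_0^{\ln\varphi}e^{\gamma\lambda}d\lambda\Big).$$

The last factor is at most $\varphi^\gamma/\gamma$ if $\gamma>0$, and equals $1+\ln\varphi$ if $\gamma=0$. By (7), the transportation cost has the required order.

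The expected inventory cost is at most $hH\,\mathbb E(L)$, while $z^*\ge h(\mathbb E(L)-\hat K_0)$. If $\hat K_0<\mathbb E(L)$, inventory adds only a constant to the ratio.

Otherwise $L$ is deterministic and $K_0\ge L$, and (1) gives $z^*\ge L\min\{X_0,h\}$. In this situation we modify the policy. When $X_0\le h$, it sends everything in period 0, at cost $LX_0\le z^*$. When $X_0>h$, it acts as before, and its inventory cost is at most $hHL\le Hz^*$. This proves the upper bounds.

For the lower bound, choose a blocking set $R$ with $\gamma(R)=\gamma>0$. Take $h=0$, $Q_t=0$ and $P_t$ constant and equal to $X_t$, with the price law of Lemma 3. Applying that lemma conditionally on $L=L_{\max}$ shows that every $W$-policy has

$$\mathbb E(z)\ge q\,\delta(R)\,m\varphi^\gamma.$$

The $d-1$ most expensive periods do not form a blocking set. Thus $z^*$ is at most $L_{\max}$ times the $d$-th largest price, which equals $\max_{|S|=d}\min_{t\in S}X_t$. Consequently,

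$$\mathbb E(z^*)\le L_{\max}\binom Hd\mu\le L_{\max}\binom Hd(H+1)\,m.$$

Dividing the two estimates gives the lower bound. □

**Corollary 1.** *Let $n=\lceil H/W\rceil$. The largest exponent among all profiles with deadline $H$ is $(1-1/n)^n<1/e$.*

**Proof** The upper bound is in Lemma 1. For equality, take $K_t=1$ and $L=H-n+1$. The blocking sets are those with at least $n$ elements, so $d=n$. For $R=\{0,W,\dots,(n-1)W\}$, each element of $R$ multiplies $g$ by $1-1/n$ in (2). □

In particular, for a suitable profile, a window that misses only one period still loses a factor of order $\varphi^{1/4}$.

### 4.2. Case 2) Deterministic demand (uncapacitated)

Let $L$ be deterministic and $K_t\ge L$ for all $t$. Fixed charges are allowed. By (1),

$$z^*=LV,\qquad V=\min_{t\in T}(X_t+ht).$$

The only blocking set is $T$, so $d=H$. Each step of (2) subtracts at most $1/H$, so no difference is negative. Counting the separated sets in (4) gives the exponent

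$$\gamma_{H,W}=\sum_{j=0}^{\lceil H/W\rceil}\frac{(-1)^j}{H^j}\binom{H-(j-1)(W-1)}{j}.\tag{8}$$

It is positive for $W<H$, because $g_0=1-\frac1H\sum_{s\in T}g_{s+W}$ and $g_W<1$.

**Theorem 2.** *In Case 2), for all $1\le W\le H$ and $\varphi\ge1$,*

$$\frac{\varphi^{\gamma_{H,W}}}{1+\min\{H,\ln\varphi\}}\ \le\ \rho_W(\varphi)\ \le\ 7+e(1+\ln\varphi)^2\varphi^{\gamma_{H,W}}.$$

*The upper bound is achieved by a policy that knows nothing about the market except $m$ and $M$.*

**Proof** Let $\tau=\tau(T)$ with $\nu=m$. Then $\nu\kappa=\mu\le\mathbb E(V)$, and Lemma 2 gives

$$\mathbb E(X_\tau)\le e(1+\ln\varphi)^2\varphi^{\gamma_{H,W}}\,\mathbb E(V).$$

Let $\sigma$ be the first $t\in T$ with $X_t\le h(t+1)$, and let $\sigma=H$ if there is none. The policy sends everything in period $\min\{\tau,\sigma\}$. Its cost per unit is:

- $X_0=V$, if $\sigma=0$;
- at most $h(2\sigma+1)\le3h\sigma$, if $1\le\sigma\le\tau$;
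- at most $X_\tau+h\sigma$, if $\tau<\sigma$.

In all cases it is at most $X_\tau+V+3h\sigma$. It suffices to prove $h\,\mathbb E(\sigma)\le2\,\mathbb E(V)$ for $h>0$.

Let $k\ge1$ with $2k-1\le H$. If $\sigma\ge2k-1$, the $k$ prices $X_{k-1},\dots,X_{2k-2}$ all exceed $hk$. On the other hand, if $X_0,\dots,X_{k-1}$ all exceed $hk$, then $V>hk$. Since the prices are i.i.d.,

$$\Pr(\sigma\ge2k-1)\le\Pr(X_0>hk)^k\le\Pr(V>hk).$$

Hence $\mathbb E(\sigma)\le2\sum_{k\ge1}\Pr(V>hk)\le2\,\mathbb E(V)/h$, as required.

The lower bound is trivial for $W=H$, where $\gamma_{H,H}=0$. For $W<H$, take $h=0$ and $Q_t=0$, so that $\mathbb E(z^*)=L\mu$, and apply Lemma 3 with $R=T$ and $\delta=L$. □

For $W=1$, formula (8) gives the exponent $(1-1/H)^H$ of [8]. For $W\ge H/2$ it gives

$$\gamma_{H,W}=\frac{(H-W)(H-W+1)}{2H^2}.$$

The $j$-th term of (8) is at most $1/j!$ in absolute value. By dominated convergence, if $H\to\infty$ and $W/H\to\alpha$, then

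$$\gamma_{H,W}\ \to\ f(\alpha)=\sum_{j\ge0}\frac{(-1)^j}{j!}\max\{0,\,1-(j-1)\alpha\}^j.$$

Thus $f(0)=1/e$, and $f(\alpha)=(1-\alpha)^2/2$ for $\alpha\ge1/2$.

The sliding of the window affects the exponent. For $W=H/2$, treating each half of the horizon as one offer and applying [8] gives $1/4$, whereas $f(1/2)=1/8$.

We now compare with the classical approach. As in [1], its cost is denoted by $z^{(W+1)S}$.

**Theorem 3.** *In Case 2),*

$$\tfrac12\,\varphi^{1-W/H}\le\sup_{\text{market},\,h}\frac{\mathbb E(z^{(W+1)S})}{\mathbb E(z^*)}\le\varphi^{1-W/H}.$$

**Proof** The unexecuted part of each plan is feasible for the next subproblem. Hence $z^{(W+1)S}\le LV_W$, where $V_W=\min_{t<W}(X_t+ht)\le M$.

The factors of $\Pr(V>x)=\prod_{t\in T}\Pr(X_0>x-ht)$ are nondecreasing in $t$. Therefore $\Pr(V_W>x)\le\Pr(V>x)^{W/H}$. By Jensen's inequality and $\mathbb E(V)\ge m$,

$$\mathbb E(V_W)\le\int_0^M\Pr(V>x)^{W/H}dx\le M^{1-W/H}\,\mathbb E(V)^{W/H}\le\varphi^{1-W/H}\,\mathbb E(V).$$

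For the lower bound, take $Q_t=0$ and $h>0$. Let the price be $M$ with probability $\varphi^{-1/H}$ and $m$ otherwise. With probability $\varphi^{-W/H}$ the first $W$ prices all equal $M$, and the approach ships at once at price $M$. Moreover, $\mathbb E(V)\le m+M/\varphi+hH=2m+hH$. Letting $h\to0$ gives the claim. □

### 4.3. Case 3) Stochastic demand (uncapacitated)

Let $K_t\ge L_{\max}$ for all $t$, and consider only markets with zero fixed charges.

**Corollary 2.** *In Case 3), let $W<H$ and $\bar\gamma=\max\{\gamma_{H,W},\gamma_{H-1,W}\}$. The supremum of $\rho_W(\varphi)$ over all demand distributions lies between*

$$\frac{\varphi^{\bar\gamma}}{1+\ln\varphi}\qquad\text{and}\qquad 7+e(1+\ln\varphi)^2\varphi^{\bar\gamma}.$$

**Proof** Let $T'=T\setminus\{0\}$ and $V'=\min_{t\in T'}(X_t+ht)$. At most $L_{\min}$ units can leave in period 0. Hence, as in [1, Theorem 3],

$$z^*=L_{\min}V+(\mathbb E(L)-L_{\min})V'.$$

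Apply the policy of Theorem 2 on $T$ to the first $L_{\min}$ units, and on $T'$ to the remaining ones. The extra cost $h$ per unit in the second part is also paid by the optimum, so the upper bound follows.

Deterministic demand gives the lower bound with exponent $\gamma_{H,W}$. If $\gamma_{H-1,W}$ is larger, take $h=0$ and apply Lemma 3 conditionally on $L$, with $R=T'$, $d=H-1$ and $\delta=L-L_{\min}$. Then

$$\mathbb E(z)\ge(\mathbb E(L)-L_{\min})\,m\varphi^{\gamma_{H-1,W}},\qquad \mathbb E(z^*)\le\mathbb E(L)\,\mu.$$

Finally, let $L_{\min}/\mathbb E(L)\to0$. □

## 5. Lower Bounds for Growing Profiles

The constants in Theorem 1 depend on the profile. Theorem 2 and Corollary 1 might suggest that a bound $\varphi^{1/e+o(1)}$ holds uniformly over all profiles. We show that it does not.

In this section $W$ is fixed, $\varphi\to\infty$, the demand is deterministic, $Q_t=0$, $h=0$ and $m=1$. We use Hoeffding's inequality [7]: a sum of $J$ independent variables in $[0,c]$ exceeds its mean by $x$ or more with probability at most $\exp(-2x^2/(Jc^2))$, and the same holds for the lower tail.

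### 5.1. Identical trucks

Let $r=1.6324\ldots$ be the root of

$$\ln r+\tfrac12\,(r-1/r)=1,$$

and let $\beta=r^{-2}=0.3752\ldots$ Then $\beta>3/8>1/e$.

**Theorem 4.** *Let $H=2\lceil\ln^2\varphi\rceil$, $K_t=1$ and $L=H/2$. There is a market in which every $W$-policy satisfies $\mathbb E(z)/\mathbb E(z^*)\ge\varphi^{\beta-o(1)}$.*

**Proof** Let $\ell=\ln\varphi$ and $\varepsilon=\sqrt{\ell/(2H)}$, which tends to 0. The prices are $X_t=\varphi^{Z_t}$, where

$$\Pr(Z_t\le a)=\tfrac12+\varepsilon\sqrt a\quad(0\le a<1),\qquad\Pr(Z_t=0)=\tfrac12,\qquad\Pr(Z_t=1)=\tfrac12-\varepsilon.$$

By Hoeffding's inequality, the $L$-th smallest price exceeds $\varphi^a$ with probability at most $e^{-2H\varepsilon^2a}=\varphi^{-a}$. Therefore

$$\mathbb E(z^*)\le L(1+\ell)=\varphi^{o(1)}.$$

We bound the cost of a policy by a change of measure of the kind used in large deviation theory. Let $u$ solve $u'=2u^2/(1+u)$ with $u(0)=1/r$. The definition of $r$ says that $\int_{1/r}^r\frac{1+u}{2u^2}\,du=1$, so $u(1)=r$. On $[0,1]$ define

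$$b=\frac{1+u}{1+r},\qquad w=\frac{2u}{1+r}.$$

Then $b$ increases from $1/r$ to 1 and $(b^2)'=w^2$. Hence

$$b(s)^2=\beta+\int_0^sw^2,\qquad\int_0^1(w-b)=\frac1{1+r}\int_{1/r}^r\frac{u^2-1}{2u^2}\,du=0.\tag{9}$$

Write $b_t=b(t/H)$ and $w_t=w(t/H)$. Define a new law $\widetilde\Pr$, with independent prices, by moving probability $\varepsilon w_t$ from $Z_t=0$ to $Z_t=1$. For large $\varphi$ the two laws are equivalent. The log-likelihood ratio of the new law to the old one in period $t$ is

$$\xi_t=\begin{cases}\ln(1-2\varepsilon w_t)&Z_t=0,\\ \ln\big(1+2\varepsilon w_t/(1-2\varepsilon)\big)&Z_t=1,\\ 0&\text{otherwise.}\end{cases}$$

Uniformly in $t$, we have $|\xi_t|=O(\varepsilon)$ and $\widetilde{\mathbb E}(\xi_t)=2\varepsilon^2w_t^2+O(\varepsilon^3)$.

Let $\Lambda_t$ be the sum of $\xi_s$ over $s\in T$ with $s<t+W$. By (9) and $2H\varepsilon^2=\ell$,

$$\widetilde{\mathbb E}(\Lambda_t)=\ell\,(b_t^2-\beta+o(1))$$

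uniformly in $t$. The variances of all the $\xi_s$ add up to $O(\ell)$. Fix $\eta\in(0,1)$. By Kolmogorov's maximal inequality, with $\widetilde\Pr$-probability $1-o(1)$,

$$\Lambda_t\le\ell\,(b_t^2-\beta+\eta)\quad\text{for all }t\in T.\tag{10}$$

Call period $t$ *cheap* if $Z_t\le(1-\eta)^2b_t^2$. Under $\widetilde\Pr$ this has probability $\frac12+\varepsilon((1-\eta)b_t-w_t)$. By (9), the number of cheap periods has mean

$$L-\varepsilon H\Big(\eta\int_0^1b+o(1)\Big).$$

Its variance is at most $H$, and $(\varepsilon H)^2/H=\ell/2\to\infty$. By Chebyshev's inequality, with $\widetilde\Pr$-probability $1-o(1)$ there are at most $L-1$ cheap periods. On this event the policy sends at least one unit in periods that are not cheap. If (10) also holds, each such period satisfies

$$X_te^{-\Lambda_t}\ge\varphi^{(1-\eta)^2b_t^2-b_t^2+\beta-\eta}\ge\varphi^{\beta-3\eta}.$$

Apart from private randomization, $X_ty_t$ depends only on the prices before period $t+W$. Therefore

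$$\mathbb E(z)=\sum_{t\in T}\widetilde{\mathbb E}\big(X_ty_te^{-\Lambda_t}\big)\ge(1-o(1))\,\varphi^{\beta-3\eta}.$$

The error term does not depend on the policy, and $\eta$ is arbitrary. □

For $W=1$, this shows that the single-item exponent of [8] does not extend to the purchase of many identical items.

### 5.2. Two truck sizes

**Theorem 5.** *For all large $\varphi$ there are a profile with two capacity values and $H=O(\ln^3\varphi)$, and a market with three prices, in which every $W$-policy satisfies*

$$\frac{\mathbb E(z)}{\mathbb E(z^*)}=\Omega\Big(\frac{\sqrt\varphi}{\ln\varphi}\Big).$$

*Conversely, with deterministic demand, zero fixed charges and $h=0$, a 1-policy achieves $z\le\sqrt\varphi\,z^*$ in every instance.*

**Proof** The upper bound uses the classical reservation price $\sqrt\varphi$ (see [4]). Send as much as possible when $X_t\le\sqrt\varphi$, and otherwise as little as feasibility permits. Let $v$ be the quantity sent at prices above $\sqrt\varphi$. If $v>0$, all capacity at prices up to $\sqrt\varphi$ is used, both before and after the first forced shipment. Hence every solution sends at least $v$ units at higher prices, and

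$$z\le\sqrt\varphi\,(L-v)+\varphi v=\sqrt\varphi\,\big(L-v+\sqrt\varphi\,v\big)\le\sqrt\varphi\,z^*.$$

For the lower bound, let $N=\lceil\frac12\log_2\varphi\rceil$ and $J=\lceil128N^2\ln\varphi\rceil$. The first $J$ periods have *small* trucks of capacity $8N/J$. They are followed by $N$ periods with *large* trucks of capacity 2. The demand is $L=4N+1$. The price is 1 with probability $1/2$, $\sqrt\varphi$ with probability $1/(4N)$, and $\varphi$ otherwise.

Let $S_1$ be the capacity of the small trucks of price 1, and $S_2$ that of the small trucks of price at most $\sqrt\varphi$. Their means are $4N$ and $4N+2$. By Hoeffding's inequality, each of the events

$$S_1>4N+\tfrac12,\qquad S_1<4N-\tfrac12,\qquad S_2<L$$

has probability at most $1/\varphi$. Outside the last two events we have $z^*\le L\sqrt\varphi$, and $z^*=L$ if, in addition, some large truck has price 1. Thus

$$\mathbb E(z^*)\le L+2^{-N}L\sqrt\varphi+\frac2\varphi\,L\varphi\le4L.$$

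Fix a policy. Let $Y$ be the quantity that it sends at prices above 1 in the periods $t\le J-W$. These decisions are independent of the prices of the large trucks. If $\Pr(Y\ge1/8)\ge1/4$, then $\mathbb E(z)\ge\sqrt\varphi/32$.

Otherwise, for large $\varphi$, the event $G=\{Y<1/8,\ S_1\le4N+1/2\}$ has probability at least $1/2$, and the last $W-1$ small trucks have total capacity at most $1/4$. On $G$, at least $1/8$ of a unit is therefore left for the large trucks. Independently of $G$, all large trucks have price $\varphi$ with probability

$$2^{-N}\Big(1-\frac1{2N}\Big)^N\ge\frac1{4\sqrt\varphi}.$$

Hence $\mathbb E(z)\ge\sqrt\varphi/64$. In both cases the ratio is at least $\sqrt\varphi/(256L)$, and $L=O(\ln\varphi)$. □

## 6. Numerical Results

Table 1 evaluates (2) for $H=5$. Its first row uses the data of [1, Section 6]: capacities $(6,7,4,6,9)$, $L_{\min}=8$ and $L_{\max}=12$. Here $d=3$, and the maximum is attained by $R=\{0,1,4\}$.

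| | $W=1$ | $W=2$ | $W=3$ | $W=4$ |
|---|---|---|---|---|
| Case 1), best policy | $8/27$ | $2/9$ | $2/9$ | $1/9$ |
| Case 2), best policy | $1024/3125$ | $29/125$ | $3/25$ | $1/25$ |
| Case 2), classical approach | $4/5$ | $3/5$ | $2/5$ | $1/5$ |

Table 1: Exponents of $\varphi$ for $H=5$

In Case 1), enlarging the window from 2 to 3 periods leaves the exponent unchanged. In Case 2), the best policy with $W=1$ has a smaller exponent than the classical approach with $W=3$. For long horizons, the classical approach needs to see a fraction $1-1/e$ of the periods to match the exponent available with $W=1$.

These comparisons describe large price ranges. They do not predict the gaps for the narrow range used in the experiments of [1].

## 7. Conclusions

For i.i.d. offers with bounded prices and any fixed profile, recursion (2) gives the best exponent attainable with a reduced time horizon. Terminal costs, randomization and knowledge of the market cannot lower it. For deterministic demand without capacities, a rolling comparison of modified prices attains it, and the classical approach misses it by a power of $\varphi$ whenever $W<H$.

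Our policy for Case 1) uses the mean $\mu$ and enumerates the blocking sets, so it is not a polynomial time algorithm. We have also not determined the exponent for identical trucks when the horizon may grow with $\varphi$. Under the assumptions of Section 5, it lies between $0.3752$ and $1/2$.
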